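# Stretching Nonnegative Unbiased Estimation from Bounded to Unbounded Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact Monte Carlo methods often have unbiased samples of a quantity $\mu$ but need a nonnegative unbiased estimate of $f(\mu)$. Jacob and Thiry (2015) determined the continuous functions for which this is possible with bounded samples, and ruled out every nonconstant function for unrestricted samples. They left open the case of samples bounded on one side, which is the case of likelihood estimates. We settle it. For samples in $[0,\infty)$, a nonzero $f$ has such an estimator if and only if it is nondecreasing, left-continuous and bounded below by a monomial near zero. We also characterize the admissible functions when the samples are unbounded on both sides but satisfy a known tail bound. Both results follow by first "stretching" the range of the estimator by a small constant, an idea that Wang, Shah and Ravi used to reduce bias in pairwise comparisons. Finally, we give nonnegative and exactly unbiased estimators of $e^\mu$ under a known sub-exponential bound, and of $\mu^\alpha$ for nonnegative samples. Both have the asymptotic variance of the plug-in estimator.

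## 1 Introduction

Many simulation algorithms remain exact when an intractable number is replaced by a random estimate, provided the estimate is unbiased and nonnegative. Pseudo-marginal MCMC is the best-known example [1]. Often the quantity that can be sampled is not the one that is needed. Subsampling a data set gives an unbiased log-likelihood, whereas the algorithm needs its exponential [15]. Inference for diffusions needs the exponential of an integral [2]. Importance sampling gives an unbiased likelihood, whereas tempering needs a fractional power of it.

Randomized truncation removes the bias caused by such transformations [3, 12, 16], but the resulting estimates can be negative. This is called the sign problem. Jacob and Thiry [8] asked when it can be avoided. We answer their question for samples on a half-line, and for samples with a known tail bound.

### 1.1 Sampling model and factories

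Let $X_1,X_2,\dots$ be i.i.d. from an unknown law $P$ on $\mathbb R$ with finite mean $\mu=\mu(P)$. The law belongs to a known class $\mathcal P$. An *estimator* reads the samples one at a time and may use independent auxiliary randomness. It stops after an almost surely finite number $N$ of samples and returns a number $Y$. For a nonnegative function $f$, the estimator is an *$f$-factory on $\mathcal P$* if
$$Y\ge0\quad\text{and}\quad \mathbb E_P[Y]=f(\mu(P))\qquad\text{for all }P\in\mathcal P .$$

We study two kinds of classes. The first is the class $\mathcal P_+$ of all laws on $[0,\infty)$ with finite mean. Any other half-line reduces to this one by a shift and a reflection. The second is
$$\mathcal P_\Psi=\{P:\ \mathbb E_P\,\Psi(|X-\mu|)\le1\}.$$
Here $\Psi:[0,\infty)\to[0,\infty)$ is convex, $\Psi(0)=0$, $\Psi(x)/x\to\infty$, and for some integer $\ell\ge 1$,
$$\sup_{x\ge0}\ \frac{1+\Psi(2x)}{(1+\Psi(x))^{\ell}}<\infty. \tag{1}$$
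This covers bounds on a central moment of order $p>1$, as well as sub-exponential and sub-Gaussian bounds.

### 1.2 Metrics

**Bias.** We require the bias to be exactly zero on the whole class, and ask when this is compatible with a lower bound on $Y$.

**Accuracy.** We measure the variance of $Y$ together with the cost $\mathbb E[N]$. The benchmark is the plug-in estimator $f(\bar X)$, where $\bar X$ is the average of $n$ samples. It is biased in general, and its asymptotic variance is $f'(\mu)^2\operatorname{Var}(X)/n$.

### 1.3 Contribution I: Which functions have a factory

On $\mathcal P_+$, Jacob and Thiry showed that $f$ must be nondecreasing, and they gave factories for power series with nonnegative coefficients. This leaves undecided functions as basic as $\sqrt x$, $\log(1+x)$ and $1-e^{-x}$.

Our starting point is an observation of Wang, Shah and Ravi [18] about the Bradley–Terry–Luce model. Forcing an estimator into the true parameter range creates bias at the boundary, and enlarging the range by any constant removes most of that bias. We accordingly replace the constraint $Y\ge0$ by $Y\ge-\tau$, and call such an estimator *$\tau$-stretched*. We show that stretched estimators can be exactly unbiased in great generality. We then recover nonnegativity by paying for the stretch out of the target itself.

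**Theorem 1.1 (Half-line; Informal).** *Apart from left-continuity and a condition at zero, monotonicity is the only obstruction to a factory on $\mathcal P_+$.*

**Theorem 1.2 (Known tails; Informal).** *A nonzero function has a factory on $\mathcal P_\Psi$ exactly when it is lower semicontinuous and decays no faster than some power of the tail bound.*

| Knowledge about the samples | Nonzero functions with a factory | Reference |
|---|---|---|
| None | Constants | [8] |
| Values in $[a,b]$ | Among continuous $f$, those with $f(x)\ge c\min(x-a,b-x)^m$ | [8, 9] |
| Values in $[0,\infty)$ | Nondecreasing, left-continuous, $f(x)\ge cx^m$ near $0$ | Thm. 2.2(a) |
| Tail bound $\Psi$ | Lower semicontinuous, $f(x)\ge c(1+\Psi(\lvert x\rvert))^{-m}$ | Thm. 2.2(b) |

*Table 1: Existence of nonnegative unbiased estimators.*

### 1.4 Contribution II: Explicit estimators and their accuracy

The general construction may have infinite variance. We therefore study three targets quantitatively. The first is the mean itself, when it is known to be nonnegative but the samples can be arbitrarily negative.

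**Theorem 1.3 (Stretched mean; Informal).** *Under a known $p$-th moment bound, a stretched unbiased estimator of the mean can have finite variance and finite cost if and only if $p>2$. In that case it is asymptotically as accurate as the sample mean.*

**Theorem 1.4 (Exponentials and powers; Informal).** *There are factories for $e^\mu$ under a known sub-exponential bound, and for $\mu^\alpha$ on $\mathcal P_+$, that attain the asymptotic variance of the plug-in estimator with an arbitrarily small relative increase in cost.*

### 1.5 Related work

The closest work is [8]. The necessity of monotonicity in Theorem 2.2(a) is theirs, and our Lemma A.1 is a quantitative form of their contamination argument.

For coin flips and outputs in $[0,1]$, the question is the Bernoulli factory problem solved by Keane and O'Brien [9]. Our Lemma A.2 uses their method of repeatedly approximating a residual. It is well known in that literature that a margin from the boundary helps [7, 13], and we use Huber's linear factory [7] as a subroutine. Later work treats several coins [14] and range-preserving debiasing [10]. These results concern bounded samples.

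For $e^\mu$, the Poisson estimator [2] is nonnegative when an almost sure lower bound on the samples is known, and the penalty method [4] is exact for Gaussian noise of known variance. Without such information, the usual remedy is to allow negative estimates and correct by their signs [11, 15]. The general estimators of smooth functions of a mean in [3, 5] are also signed. To the best of our knowledge, no nonnegative unbiased estimator of $e^\mu$ was known under a tail bound alone.

We use randomized truncation of series [12, 16] throughout, and inverse binomial sampling [6] for powers. From [18] we take the idea of stretching the range, but none of its theorems.

## 2 Main results

### 2.1 Bias

A functional $F$ on $\mathcal P$ is *lower semicontinuous* (l.s.c.) if $\liminf_k F(P_k)\ge F(P)$ whenever $P_k,P\in\mathcal P$ and $P_k\to P$ weakly.

**Theorem 2.1.** *Let $\mathcal P$ be any nonempty class of laws on $\mathbb R$, and let $F:\mathcal P\to[0,\infty)$ be l.s.c. For every $\tau>0$, there is an estimator with $Y\ge-\tau$ and $\mathbb E_P[Y]=F(P)$ for all $P\in\mathcal P$. Its sample size depends only on the auxiliary randomness.*

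**Theorem 2.2.** *Let $f$ be nonnegative and not identically zero.*

*(a) A function $f$ on $[0,\infty)$ has a factory on $\mathcal P_+$ if and only if it is nondecreasing, it is left-continuous on $(0,\infty)$, and there are $c>0$ and an integer $m\ge1$ such that*
$$f(x)\ge cx^m\qquad\text{for all }x\in(0,1].$$

*(b) A function $f$ on $\mathbb R$ has a factory on $\mathcal P_\Psi$ if and only if it is lower semicontinuous and there are $c>0$ and an integer $m\ge1$ such that*
$$f(x)\ge c\,(1+\Psi(|x|))^{-m}\qquad\text{for all }x\in\mathbb R.$$

Applying Theorem 2.2 to $f+\tau$ shows exactly what a stretch achieves: it removes the two lower-bound conditions and leaves the others in force.

The proofs are in Appendix A. In outline, we write $F$ as a sum of nonnegative continuous functions of finitely many clipped means. We divide the stretch $\tau$ among these terms so that each becomes strictly positive, and then estimate each term from coin flips. To remove the stretch, we factor $f(\mu)$ into a power of the mean of a bounded function and a functional that is bounded away from zero.

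#### 2.1.1 Intuition for Theorem 2.2

Finitely many samples cannot rule out a rare, enormous value. A nonnegative estimator can respond to such a value by raising its output. It cannot take back what it returned in the runs that missed the value. This is why $f$ must be nondecreasing on $\mathcal P_+$.

For the converse, clip the samples to the box $[0,t]$, and let $\mu_t=\mathbb E\min(X,t)$. As the box is stretched, $\mu_t$ increases from $0$ to $\mu$ at rate $\mathbb P(X>t)$. If $\mu>0$ and $f$ is nondecreasing, continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, the chain rule gives
$$f(\mu)=f(0)+\int_0^\infty f'(\mu_t)\,\mathbb P(X>t)\,dt=f(0)+\mathbb E\int_0^{X}f'(\mu_t)\,dt. \tag{2}$$
Each $f'(\mu_t)$ is a nonnegative function of the mean of a *bounded* variable. One sample chooses how far to stretch the box, and the remaining samples are clipped to it.

### 2.2 Accuracy

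For $p>1$, let $\mathcal Q_p=\{P:\ \mu\ge0,\ \mathbb E|X-\mu|^p\le1\}$.

**Theorem 2.3.** *Consider estimators of $\mu$ that are unbiased on $\mathcal Q_p$, and let $\tau>0$.*

*(a) No such estimator is nonnegative, but a $\tau$-stretched one exists.*

*(b) If $p\le2$, every $\tau$-stretched one has infinite variance or infinite cost at some $P\in\mathcal Q_p$.*

*(c) If $p>2$, there is a constant $C$ depending only on $p$ with the following property. For every integer $n$ with $r:=\tau\sqrt n\ge C$, there is a $\tau$-stretched one such that, for all $P\in\mathcal Q_p$,*
$$\mathbb E[N]\le n\big(1+Cr^{-(p-2)/2}\big),\qquad \operatorname{Var}(Y)\le\frac{\operatorname{Var}(X)+Cr^{-(p-2)/2}}{n}.$$

The estimator in (c) is $\max(\bar X,-\tau/2)$ plus a correction that rarely needs further samples. Half of the stretch makes the clipping bias small, and the other half leaves room to cancel it exactly. This estimator is the main ingredient of part (a) of the next theorem. Part (b) implements identity (2).

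**Theorem 2.4.**

*(a) There is a universal constant $C$ such that, for every $\sigma>0$ and integer $n\ge C\sigma^2$, there is a factory for $e^\mu$ on the class $\{P:\mathbb E e^{|X-\mu|/\sigma}\le2\}$ with*
$$\mathbb E[N]\le n\Big(1+\frac{C\sigma}{\sqrt n}\Big),\qquad \frac{\operatorname{Var}(Y)}{e^{2\mu}}\le\frac{\operatorname{Var}(X)}{n}+C\Big(\frac{\sigma}{\sqrt n}\Big)^3.$$

*(b) Fix $\alpha,\eta\in(0,1)$. For every $n\ge1$, there is a factory for $\mu^\alpha$ on $\mathcal P_+$ with finite cost at every $P\in\mathcal P_+$. If $\mu>0$ and $\operatorname{Var}(X)<\infty$, then its variance is finite, and*
$$\limsup_{n\to\infty}\frac{\mathbb E[N]}n\le1+\eta,\qquad \lim_{n\to\infty}n\operatorname{Var}(Y)=\alpha^2\mu^{2\alpha-2}\operatorname{Var}(X).$$

Neither estimator needs a bound on $\mu$, and the one in (b) needs no tail bound. The proofs are in Appendices B and C.

## 3 Examples

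**(i) A bounded function.** Draw a sample $X_0$, and return $0$ if $X_0=0$. Otherwise draw $T$ uniformly from $(0,X_0)$, draw $L\sim\mathrm{Poisson}(T)$, and return
$$Y=X_0\prod_{i=1}^{L}\Big(1-\frac{X_i}{T}\Big)_+ .$$
Given $(X_0,T)$, each factor has mean $1-\mu_T/T$, so the product has mean $e^{-\mu_T}$. By (2), $\mathbb E[Y]=1-e^{-\mu}$. The cost is $1+\mu/2$, and $0\le Y\le X_0$. This already shows that power series with nonnegative coefficients are not the only functions with a factory on $\mathcal P_+$.

**(ii) Kinks and jumps.** The functions $\min(x,1)$ and $1+\mathbf 1\{x>1\}$ have factories on $\mathcal P_+$. The functions $(x-1)_+$ and $1+\mathbf 1\{x\ge1\}$ do not.

**(iii) The tails needed for the exponential.** By Theorem 2.2(b), $e^\mu$ has a factory on $\mathcal P_\Psi$ if and only if $\liminf_{x\to\infty}x^{-1}\log\Psi(x)>0$. Hence the assumption in Theorem 2.4(a) cannot be weakened to a moment bound of any order. A known variance bound does suffice for $1/(1+\mu^2)$.

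## 4 Conclusions and discussions

We have characterized nonnegative unbiased estimation on a half-line, which was the missing case in [8], and under a known tail bound. For exponentials and fractional powers, the sign problem can be avoided with asymptotically negligible loss in accuracy. In particular, an almost sure bound on the samples is not needed for $e^\mu$.

Several questions remain. We do not characterize the functions whose factories can have both finite variance and finite cost. We have not optimized the constants or evaluated the estimators numerically. It would also be of interest to treat matrix-valued samples, with positive semidefiniteness in place of nonnegativity.

## Appendix A: Proofs of Theorems 2.1 and 2.2

### A.1 Notation and preliminaries

We write $\delta_x$ for the point mass at $x$. Constants $c,C$ may change between occurrences. Different parts of an estimator always use fresh samples and fresh randomness.

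**Lemma A.1.** *Consider an estimator that stops almost surely and returns $Y\ge0$ under both $P$ and $Q$. If $Q\ge tP$ as measures for some $t\in(0,1]$, then $\mathbb E_Q[Y]\ge\mathbb E_P[Yt^N]$.*

*Proof.* Replacing $Y$ by $Y_+$ changes neither side. Then $Y\mathbf 1\{N=n\}$ is a nonnegative function of the auxiliary randomness and the first $n$ samples. Use $Q^{\otimes n}\ge t^nP^{\otimes n}$ and sum over $n$. ∎

By monotone convergence, $\mathbb E_P[Yt^N]\to\mathbb E_P[Y]$ as $t\uparrow1$. Also, if $\mathbb E_P[Y]>0$, then $c:=\mathbb E_P[Y\mathbf 1\{N\le m\}]>0$ for some integer $m\ge1$, and
$$\mathbb E_P[Yt^N]\ge ct^m\qquad\text{for all }t\in(0,1]. \tag{3}$$

For a continuous function $g$ on $[0,1]^k$, let $\mathcal B_ng(\theta)=\mathbb E\,g(S_1/n,\dots,S_k/n)$, where the $S_i\sim\mathrm{Binom}(n,\theta_i)$ are independent. The Bernstein polynomials $\mathcal B_ng$ converge uniformly to $g$.

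**Lemma A.2.** *If $g$ is continuous and strictly positive on $[0,1]^k$, then $g=\frac12\sum_{j\ge1}\mathcal B_{n_j}g_j$ for some integers $n_j$ and some positive continuous functions $g_j$.*

*Proof.* Let $g_1=g$. Given a positive continuous $g_j$, choose $n_j$ such that $\|\mathcal B_{n_j}g_j-g_j\|_\infty\le\frac12\min g_j$. Set $g_{j+1}=g_j-\frac12\mathcal B_{n_j}g_j$. Then $\frac14g_j\le g_{j+1}\le\frac34g_j$. Thus $g_{j+1}$ is positive and continuous, $g_j\to0$, and the series telescopes to $g$. ∎

### A.2 Proof of Theorem 2.1

**Step 1: Approximate $F$ from below using clipped means.** Let $\phi_1,\phi_2,\dots$ enumerate the functions $x\mapsto\min\{(x-a)_+/(b-a),1\}$ with rational $a<b$. If $\mathbb E_{Q_k}\phi_i\to\mathbb E_P\phi_i$ for every $i$, then the distribution functions converge at all continuity points, so $Q_k\to P$ weakly.

Let $\theta^k(P)=(\mathbb E_P\phi_1,\dots,\mathbb E_P\phi_k)$. Put $h_0=0$ and
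$$h_k(\theta)=\inf_{Q\in\mathcal P}\big\{F(Q)+k\|\theta-\theta^k(Q)\|_\infty\big\},\qquad\theta\in[0,1]^k.$$
Each $h_k$ is finite and Lipschitz, and $h_k(\theta_1,\dots,\theta_k)\ge h_{k-1}(\theta_1,\dots,\theta_{k-1})$.

Fix $P\in\mathcal P$. Taking $Q=P$ gives $h_k(\theta^k(P))\le F(P)$. Let $Q_k$ attain the infimum at $\theta^k(P)$ to within $1/k$. Since $F\ge0$,
$$\|\theta^k(P)-\theta^k(Q_k)\|_\infty\le\frac{F(P)+1}k,$$
so $Q_k\to P$ weakly. Therefore $\liminf_k h_k(\theta^k(P))\ge\liminf_k F(Q_k)\ge F(P)$. We conclude that $h_k(\theta^k(P))\uparrow F(P)$.

**Step 2: Divide the stretch among the increments.** Define
$$g^{(k)}(\theta)=h_k(\theta_1,\dots,\theta_k)-h_{k-1}(\theta_1,\dots,\theta_{k-1})+\tau2^{-k}.$$
This function is continuous and strictly positive on $[0,1]^k$. Step 1 and Lemma A.2 give integers $n_{kj}$ and positive functions $g_{kj}$, not depending on $P$, such that
$$F(P)+\tau=\sum_{k\ge1}g^{(k)}(\theta^k(P))=\frac12\sum_{k,j\ge1}\mathcal B_{n_{kj}}g_{kj}(\theta^k(P)). \tag{4}$$

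**Step 3: Sample one term.** Choose $(k,j)$ with probability $2^{-k-j}$. Drawing a sample $X$ and then flipping a coin with success probability $\phi_i(X)$ produces a $\mathrm{Bernoulli}(\mathbb E_P\phi_i)$ variable. Hence $kn_{kj}$ samples produce independent $S_i\sim\mathrm{Binom}(n_{kj},\mathbb E_P\phi_i)$ for $i\le k$. Return
$$Y=2^{k+j-1}g_{kj}(S_1/n_{kj},\dots,S_k/n_{kj})-\tau.$$
Then $Y\ge-\tau$, and $\mathbb E_P[Y]=F(P)$ by (4). ∎

### A.3 Removing the stretch

**Lemma A.3.** *Let $F:\mathcal P\to[0,\infty)$ be l.s.c., let $\phi:\mathbb R\to[0,1]$ be continuous, and write $\pi(P)=\mathbb E_P\phi$. Suppose that $F\ge c\pi^m$ for some $c>0$ and integer $m\ge1$, and that $F=0$ wherever $\pi=0$. Then $F$ has a nonnegative unbiased estimator on $\mathcal P$.*

*Proof.* We may assume that the subclass $\{\pi>0\}$ is nonempty. On it, $F/\pi^m-c$ is nonnegative and l.s.c., because $\pi$ is positive and weakly continuous. Theorem 2.1 with $\tau=c$ gives an unbiased estimator $Y'\ge-c$ of this functional. Its sample size does not depend on the data, so it stops under every law. Using $m$ further samples $X_1',\dots,X_m'$, return
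$$Y=(Y'+c)\prod_{i=1}^m\phi(X_i').$$
If $\pi(P)>0$, then $\mathbb E_P[Y]=F(P)$ by independence. If $\pi(P)=0$, then $Y=0=F(P)$ almost surely. ∎

### A.4 Proof of Theorem 2.2(a)

**Necessity.** We apply Lemma A.1 with $P=\delta_x$. For $y>x$, the law $(1-\epsilon)\delta_x+\epsilon\delta_{x+(y-x)/\epsilon}$ has mean $y$. Thus $f(y)\ge\mathbb E_{\delta_x}[Y(1-\epsilon)^N]$. Letting $\epsilon\downarrow0$ gives $f(y)\ge f(x)$.

The law $t\delta_x+(1-t)\delta_0$ has mean $tx$, so $f(tx)\ge\mathbb E_{\delta_x}[Yt^N]$. Letting $t\uparrow1$ and using monotonicity proves left-continuity.

Since $f$ is nonzero and nondecreasing, $f(x)>0$ for some $x\ge1$. For this $x$, (3) gives $f(tx)\ge ct^m$ for all $t\in(0,1]$. This is the required lower bound.

**Sufficiency.** On $\mathcal P_+$, the mean $\mu(P)=\sup_t\mathbb E_P\min(X,t)$ is a supremum of weakly continuous functionals, so it is l.s.c. Because $f$ is nondecreasing and left-continuous, $F=f\circ\mu$ is also l.s.c.

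If $f(0)>0$, apply Lemma A.3 with $\phi\equiv1$ and $c=f(0)$.

If $f(0)=0$, take $\phi(x)=\min(x_+,1)$. Then $\pi\le\min(\mu,1)$, and monotonicity gives $F\ge c\min(\mu,1)^m\ge c\pi^m$. The only law in $\mathcal P_+$ with $\pi=0$ is $\delta_0$, and $F(\delta_0)=0$. Lemma A.3 again applies. ∎

### A.5 Proof of Theorem 2.2(b)

The assumptions imply that $\Psi$ is continuous and nondecreasing.

**Necessity.** The law $(1-\epsilon)\delta_x+\epsilon\delta_{x\pm1}$ has mean $x\pm\epsilon$. It belongs to $\mathcal P_\Psi$ for small $\epsilon$, since its $\Psi$-moment is at most $\Psi(\epsilon)+\epsilon\Psi(1)$. Lemma A.1 gives $\liminf_{\epsilon\downarrow0}f(x\pm\epsilon)\ge f(x)$, so $f$ is lower semicontinuous.

Now fix $x$ with $f(x)>0$. For any $y$, put $d=|y-x|$ and
$$t=\frac1{2(1+\Psi(d))},\qquad z=y+\frac{t(y-x)}{1-t},\qquad Q=t\delta_x+(1-t)\delta_z.$$
Then $Q$ has mean $y$. Since $t\le\frac12$, convexity and $\Psi(0)=0$ give
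$$\mathbb E_Q\Psi(|X-y|)=t\Psi(d)+(1-t)\Psi\Big(\frac{td}{1-t}\Big)\le2t\Psi(d)\le1.$$
Lemma A.1 and (3) yield $f(y)\ge c(1+\Psi(d))^{-m}$, with $c$ and $m$ independent of $y$. Since $d\le2\max(|x|,|y|)$, condition (1) gives $1+\Psi(d)\le C(1+\Psi(|y|))^\ell$, with $C$ independent of $y$. The lower bound follows with exponent $m\ell$.

**Sufficiency.** We first show that the mean is weakly continuous on $\mathcal P_\Psi$. The centered laws are uniformly integrable because $\Psi(x)/x\to\infty$. If $P_k\to P$ weakly within the class, then both $(P_k)$ and their centered versions are tight, so the means $\mu(P_k)$ are bounded. Hence the $P_k$ are uniformly integrable, and $\mu(P_k)\to\mu(P)$. It follows that $F=f\circ\mu$ is l.s.c.

Take $\phi(x)=1/(1+\Psi(|x|))$, so that $\pi>0$ everywhere. Either $|X|\ge|\mu|/2$ or $|X-\mu|>|\mu|/2$. Markov's inequality applied to $1+\Psi(|X-\mu|)$ therefore gives
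$$\pi(P)\le\frac{1}{1+\Psi(|\mu|/2)}+\mathbb P\big(|X-\mu|>|\mu|/2\big)\le\frac3{1+\Psi(|\mu|/2)}.$$
By (1), $\pi^\ell\le C/(1+\Psi(|\mu|))$. Thus $F\ge c'\pi^{m\ell}$ for some $c'>0$, and Lemma A.3 applies. ∎

## Appendix B: Proof of Theorem 2.3

### B.1 Proof of Theorem 2.3(a)

Both $P=\delta_1$ and $Q=\frac12(\delta_1+\delta_{-1})$ belong to $\mathcal Q_p$. By Lemma A.1, a nonnegative unbiased estimator would satisfy $0=\mathbb E_Q[Y]\ge\mathbb E_P[Y2^{-N}]>0$, which is impossible.

The mean is nonnegative on $\mathcal Q_p$, and it is weakly continuous there by Appendix A.5. A stretched estimator therefore exists by Theorem 2.1. ∎

### B.2 Proof of Theorem 2.3(b)

Let $P=\delta_1$ and $Q_t=(1-t)\delta_1+t\delta_{1-1/\sqrt t}$ for $t\in(0,1)$. The law $Q_t$ has mean $1-\sqrt t$ and variance $1-t$, so $Q_t\in\mathcal Q_2\subseteq\mathcal Q_p$.

Suppose that the variance and the cost are both finite at $P$. Lemma A.1 applied to $Y+\tau$ gives
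$$\sqrt t=\mathbb E_P[Y]-\mathbb E_{Q_t}[Y]\le\mathbb E_P\big[(Y+\tau)(1-(1-t)^N)\big]\le\mathbb E_P\big[(Y+\tau)\min(1,tN)\big].$$
Since $\min(1,tN)^2\le t\min(N,tN^2)$, the Cauchy–Schwarz inequality yields
$$1\le\mathbb E_P[(Y+\tau)^2]\;\mathbb E_P[\min(N,tN^2)].$$
The right side tends to $0$ as $t\downarrow0$ by dominated convergence. This is a contradiction. ∎

### B.3 Proof of Theorem 2.3(c)

Constants in this proof depend only on $p$. We use the following result.

**Lemma B.1 (Huber [7]).** *Let $\lambda>1$ and $\epsilon\in(0,1)$. There is an algorithm that, given i.i.d. $\mathrm{Bernoulli}(q)$ flips with unknown $q\in[0,(1-\epsilon)/\lambda]$, returns a $\mathrm{Bernoulli}(\lambda q)$ variable using at most $9.5\lambda/\epsilon$ flips in expectation.*

**Step 1: Split the clipping bias into layers.** For $k\ge0$, let $b_k=2^{k-1}\tau$ and
$$q_k=\mathbb E\Big[\min\Big\{\frac{(-\bar X-b_k)_+}{b_k},\,1\Big\}\Big].$$
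Since $b_{k+1}=2b_k$, we have $\sum_k\min\{(-x-b_k)_+,b_k\}=(-x-b_0)_+$ for every $x$. Hence
$$\mathbb E\max(\bar X,-\tau/2)=\mu+\sum_{k\ge0}b_kq_k. \tag{5}$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\bar X-\mu|^p\le C_pn^{-p/2}$. Because $\mu\ge0$,
$$q_k\le\mathbb P(\bar X-\mu<-b_k)\le u_k:=2^pC_p(2^kr)^{-p}.$$

**Step 2: Define the estimator.** Let $\beta=(p-2)/2$, and set
$$d_k=2u_kb_k,\qquad w_k=u_k(2^kr)^{-\beta}.$$
These numbers do not depend on $P$. When $r$ exceeds a sufficiently large constant,
$$u_k\le\tfrac14,\qquad\sum_kw_k\le1,\qquad\sum_kd_k=\tau\sum_k2^ku_k\le\tau/2.$$

One batch of $n$ samples yields one $\mathrm{Bernoulli}(q_k)$ flip. Lemma B.1 with $\lambda=1/(2u_k)$ and $\epsilon=\frac12$ produces $B_k\sim\mathrm{Bernoulli}(q_k/(2u_k))$ from at most $9.5/u_k$ batches in expectation.

Select at most one index, choosing $k$ with probability $w_k$. If $k$ is selected, generate $B_k$ and set $W=d_k(1-B_k)/w_k$. If no index is selected, set $W=0$. Return
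$$Y=\max(\bar X,-\tau/2)-\sum_kd_k+W.$$
Since $W\ge0$, we have $Y\ge-\tau$. Moreover, $\mathbb E[W]=\sum_kd_k-\sum_kb_kq_k$, so $\mathbb E[Y]=\mu$ by (5).

**Step 3: Bound the cost and the variance.** The cost is at most
$$n+9.5\,n\sum_k\frac{w_k}{u_k}=n+9.5\,n\sum_k(2^kr)^{-\beta}\le n(1+Cr^{-\beta}).$$
Clipping is $1$-Lipschitz, so the variance of $\max(\bar X,-\tau/2)$ is at most $\operatorname{Var}(X)/n$. The variable $W$ is independent of $\bar X$. Using $4b_k^2=(2^kr)^2/n$ and $2-p+\beta=-\beta$, we obtain
$$\mathbb E[W^2]\le\sum_k\frac{d_k^2}{w_k}=\frac1n\sum_ku_k(2^kr)^{2+\beta}\le\frac{Cr^{-\beta}}n.$$
Adding the two variances completes the proof. ∎

## Appendix C: Proof of Theorem 2.4

### C.1 Proof of Theorem 2.4(a)

Constants in this proof are universal. Put $s=\sigma/\sqrt n$, which we may assume is below a sufficiently small constant, and let $\xi=\bar X-\mu$. Bernstein's inequality for sub-exponential variables [17, Theorem 2.8.1] gives
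$$\mathbb P(|\xi|>us)\le2e^{-c\min(u^2,\,u\sqrt n)}\qquad\text{for all }u>0.$$
Integrating this tail gives
$$\|\xi\|_k\le C_1ks\qquad\text{for all }k\ge1. \tag{6}$$

The plug-in estimator has mean $\mathbb E e^{\bar X}=\kappa e^\mu$, where $\kappa=\mathbb Ee^\xi$. It suffices to multiply it by an independent nonnegative unbiased estimator of $1/\kappa$.

**Step 1: Construct a signed estimator of $\kappa-1$.** Let $\bar X_0,\bar X_1,\dots$ be independent averages of $n$ samples each, and let $\xi_0=\bar X_0-\mu$. Define
$$\Pi_k=\prod_{i=1}^k(\bar X_0-\bar X_i).$$
Conditioning on $\bar X_0$ gives $\mathbb E[\Pi_k]=\mathbb E[\xi^k]$ and $\mathbb E[\Pi_k^4]\le\mathbb E(|\xi_0|+\|\xi\|_4)^{4k}$. By (6), $\|\Pi_k\|_4\le(8C_1ks)^k$.

Draw $K\ge0$ independently with $\mathbb P(K\ge k)=2^{-k}$, and set
$$Z=\sum_{k=2}^K\frac{2^k\Pi_k}{k!}.$$
Since $k^k\le e^kk!$,
$$\|Z\|_4\le\sum_{k\ge2}(16eC_1s)^k\le a:=2(16eC_1s)^2.$$
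The same bound justifies exchanging sum and expectation, so $\mathbb E[Z]=\sum_{k\ge2}\mathbb E[\xi^k]/k!=\kappa-1$. One copy of $Z$ costs at most $2n$ samples in expectation.

**Step 2: Apply the stretched mean.** The variable $V=(a-Z)/(2a)$ has mean in $[0,1]$ and satisfies $\|V-\mathbb EV\|_4\le1$. Its law therefore belongs to $\mathcal Q_4$.

Apply Theorem 2.3(c) to i.i.d. copies of $V$, with $p=4$, $\tau=\frac12$ and a constant batch size. This gives an unbiased estimator $\widehat V\ge-\frac12$ of $\mathbb EV$ with $\mathbb E[\widehat V^2]\le C$. By Wald's identity, it costs at most $Cn$ original samples in expectation. Define
$$D=\frac{a(2\widehat V+1)}{1+2a}.$$
Then
$$D\ge0,\qquad\mathbb E[D]=1-\frac{\kappa}{1+2a}\in[0,1),\qquad\|D\|_2\le Cs^2.$$

**Step 3: Invert by a geometric series.** Draw $L\ge0$ with $\mathbb P(L\ge k)=s^k$, and generate independent copies $D_1,\dots,D_L$ of $D$. Set
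$$R=\frac1{1+2a}\sum_{k=0}^Ls^{-k}D_1\cdots D_k,\qquad Y=e^{\bar X}R,$$
where $\bar X$ is a fresh average. Then $R>0$ and
$$\mathbb E[R]=\frac{1}{(1+2a)(1-\mathbb ED)}=\frac1\kappa.$$
Thus $Y>0$ and $\mathbb E[Y]=e^\mu$. The cost is at most $n+Cn\,\mathbb E[L]\le n(1+Cs)$.

**Step 4: Bound the variance.** The variable $\mathbf 1\{L\ge k\}s^{-k}D_1\cdots D_k$ has $L^2$ norm $(\|D\|_2/\sqrt s)^k\le(Cs^{3/2})^k$. The term $k=0$ is constant, so summing over $k\ge1$ gives $\operatorname{Var}(R)\le Cs^3$.

Let $v=\operatorname{Var}(X)/n$. By (6), we have $v=O(s^2)$, $\kappa=1+v/2+O(s^3)$ and $\mathbb Ee^{2\xi}=1+2v+O(s^3)$. Therefore
$$e^{-2\mu}\,\mathbb E[Y^2]=\mathbb E[e^{2\xi}]\big(\kappa^{-2}+\operatorname{Var}(R)\big)=1+v+O(s^3).\qquad∎$$

### C.2 Proof of Theorem 2.4(b)

Let $Z_0,Z_1,\dots$ be independent averages of $n$ samples each. If $Z_0=0$, the estimator returns $0$ and stops. This handles $\mu=0$, so assume $\mu>0$. Quantities involving $T$ or division by $Z_0$ are set to zero when $Z_0=0$. Constants may depend on $\alpha$ and $P$, but not on $n$.

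**Step 1: Stretch the box to a random level.** Let $\mu_t=\mathbb E\min(Z_0,t)$ and $\rho(t)=\mu_t/t\in(0,1]$. Put $T=Z_0U^{1/\alpha}$, with $U$ uniform on $(0,1)$. Given $Z_0$, the variable $T$ has density $\alpha t^{\alpha-1}/Z_0^\alpha$ on $(0,Z_0)$. Identity (2), applied to the law of $Z_0$, becomes
$$\mu^\alpha=\mathbb E\big[Z_0^\alpha\,\rho(T)^{\alpha-1}\big]. \tag{7}$$
The binomial series gives
$$\rho^{\alpha-1}=1+\sum_{k\ge1}c_k(1-\rho)^k,\qquad c_k=\prod_{i=1}^k\Big(1-\frac\alpha i\Big)\in(0,k^{-\alpha}].$$

**Step 2: Define the estimator.** Let $A=(1-Z_1/T)_+$. Flip coins with success probabilities $\min(Z_i/T,1)$ for $i=2,3,\dots$, and let $G$ be the number of flips up to and including the first success. Given $(Z_0,T)$, the variables $A$ and $G$ are independent, $A$ has mean $1-\rho(T)$, and $\mathbb P(G\ge k)=(1-\rho(T))^{k-1}$. By (7), the nonnegative variable
$$W=Z_0^\alpha\,A\sum_{k=1}^Gc_k$$
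has mean $\mu^\alpha-\mathbb E[Z_0^\alpha]$.

Draw $I\sim\mathrm{Bernoulli}(\eta/2)$, generate $W$ only if $I=1$, and return
$$Y=Z_0^\alpha+\frac{2I}{\eta}\,W.$$
Then $Y\ge0$ and $\mathbb E[Y]=\mu^\alpha$.

**Step 3: Bound the cost.** Let $\nu_n=\mathbb E\min(Z_0,\mu)$. Concavity gives $\nu_n\ge\mathbb E\min(X,\mu)>0$, and the law of large numbers gives $\nu_n\to\mu$. Since $\rho(t)$ is nonincreasing and $\mu_t$ is nondecreasing,
$$\frac1{\rho(T)}\le\frac{\max(Z_0,\mu)}{\nu_n}. \tag{8}$$
Thus $\mathbb E[G]\le(2\mu-\nu_n)/\nu_n$, which is finite and tends to $1$. The claims about cost follow from $\mathbb E[N]\le n+\frac\eta2n(1+\mathbb E[G])$.

**Step 4: Bound the variance.** We have $\sum_{k\le G}c_k\le G^{1-\alpha}/(1-\alpha)$ and $\mathbb E[G^2\mid Z_0,T]\le2/\rho(T)^2$. Jensen's inequality and (8) then give
$$\mathbb E[W^2]\le C\,\mathbb E\big[\max(Z_0,\mu)^2A^2\big].$$

Let $\Delta=(1-Z_1/Z_0)_+\in[0,1]$. Then $A\le\Delta\,\mathbf 1\{T>Z_1\}$, and
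$$\mathbb P(T>Z_1\mid Z_0,Z_1)=\big(1-(Z_1/Z_0)^\alpha\big)_+\le\Delta.$$
Also,
$$\max(Z_0,\mu)\,\Delta\le Z_0\Delta+|Z_0-\mu|\le2|Z_0-\mu|+|Z_1-\mu|.$$
Combining these bounds,
$$n\,\mathbb E[W^2]\le C\,\mathbb E\Big[n\big(2|Z_0-\mu|+|Z_1-\mu|\big)^2\Delta\Big]. \tag{9}$$

Suppose that $\operatorname{Var}(X)<\infty$. Then (9) is finite for every $n$, and so is $\operatorname{Var}(Y)$. By the central limit theorem, the nonnegative variables $n(Z_0-\mu)^2$ converge in law to a variable with the same mean. They are therefore uniformly integrable. Since $\Delta\le1$ and $\Delta\to0$ in probability, the right side of (9) tends to $0$.

Finally, $|z^\alpha-\mu^\alpha|\le\mu^{\alpha-1}|z-\mu|$ for all $z\ge0$. Uniform integrability and the delta method give
$$n\,\mathbb E(Z_0^\alpha-\mu^\alpha)^2\to\alpha^2\mu^{2\alpha-2}\operatorname{Var}(X).$$
Since $\sqrt n\,\|Y-Z_0^\alpha\|_2\to0$ and $\mathbb E[Y]=\mu^\alpha$, the same limit holds for $n\operatorname{Var}(Y)$. ∎
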